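\documentclass[11pt]{article}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\EE}{\mathcal E}
\newcommand{\Ex}{\mathbb E}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\title{Breaking the Cardinality Bound for Private Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
Every finite concept class $\HH$ can be PAC learned under differential privacy from $O(\log|\HH|)$ examples. We show that $(\log|\HH|)^{o(1)}$ examples suffice under approximate differential privacy whenever the VC dimension is bounded, and that the learner can be proper. Stemmer and Tsfadia recently found classes of VC dimension two that require $\Omega(\log\log\log|\HH|)$ examples. Our result rules out raising their bound to any positive power of $\log|\HH|$, at any constant VC dimension. The proof is an induction on the dual VC dimension. It combines the topological Radon theorem with a robust form of small teaching sets.
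\end{abstract}

\section{Introduction}
How quickly can the cost of privacy grow with the size of a concept class? A binary class of constant VC dimension can be PAC learned from a constant number of examples. The generic private learner of Kasiviswanathan et al.~\cite{KLNRS} uses $O(\log|\HH|)$ examples instead. Under \emph{pure} differential privacy this cardinality bound is tight already for thresholds~\cite{FX}. Under \emph{approximate} differential privacy, every class of VC dimension one can be learned from roughly $\log^*|\HH|$ examples~\cite{Yan}. Nissim et al.~\cite{NST} asked whether the gap between $\VC(\HH)$ and $\log|\HH|$ can nevertheless be unavoidable for other classes.

Stemmer and Tsfadia~\cite{ST} showed that the log-star behavior ends at VC dimension two, where $\Omega(\log\log\log|\HH|)$ examples can be necessary. Could a more economical construction reach $\log|\HH|$, or at least some power of it? We show that no construction of bounded VC dimension can.

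\begin{theorem}\label{main}
For every integer $v$ and every $c>0$ there is a constant $C$ such that the following holds for all $\alpha,\beta,\varepsilon,\delta\in(0,1]$. Every finite binary class $\HH$ with $\VC(\HH)\le v$ has a proper realizable $(\alpha,\beta)$-PAC learner that satisfies $(\varepsilon,\delta)$-DP and uses at most
\[
 C\cdot\frac{(\log|\HH|)^{c}+\alpha^{-C}}{\varepsilon}\cdot\log\frac{2}{\beta\varepsilon\delta}
\]
examples.
\end{theorem}

Thus, at every fixed VC dimension $v\ge2$, the worst-case private sample complexity lies between $\log\log\log|\HH|$ and $(\log|\HH|)^{o(1)}$. By Sauer's lemma, every class of bounded VC dimension on $b$-bit inputs can be learned privately from $b^{o(1)}$ examples.

We derive Theorem~\ref{main} from a statement that does not mention privacy. In the terminology of Ghazi et al.~\cite{GKM21}, it provides a list-globally stable learner.

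\begin{theorem}\label{thm:list}
For every integer $v$ and every $c>0$ there is a constant $C$ such that the following holds. For every finite class $\HH$ with $\VC(\HH)\le v$ and every $\alpha\in(0,1]$, there is a map from $n\le C((\log|\HH|)^c+\alpha^{-C})$ labeled examples to a list of at most $2^n$ concepts in $\HH$. For every realizable distribution, some fixed concept of error at most $\alpha$ appears on the list with probability at least $1/2$.
\end{theorem}

Our learner is not computationally efficient, and $C$ grows very quickly with $v$ and $1/c$. We leave open whether $\poly(\VC(\HH),\log\log|\HH|)$ examples always suffice.

\paragraph{Comparison with prior work.}
Moran and Yan~\cite{MY} learn every class of Littlestone dimension $L$ from $O(L\log L)$ examples, and this is tight at VC dimension two~\cite{ST}. Since $L$ can be of order $\log|\HH|$, their result does not improve the cardinality bound in the worst case. Theorem~\ref{main} shows that their bound can be tight at bounded VC dimension only when $\log|\HH|$ is superpolynomial in $L$. Dharangutte and Sanyal~\cite{DS} and Yu et al.~\cite{YDL} recently characterized the private sample complexity by new combinatorial parameters. Through their characterizations, our theorem also bounds those parameters by $(\log|\HH|)^{o(1)}$. Much smaller bounds are known for special classes, such as halfspaces in fixed dimension~\cite{NTY}.

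Several of our steps have antecedents. Shrinking a VC class by a power of its size goes back to low-crossing arguments~\cite{CW}, and Moran et al.~\cite{MSWY} iterated such a step for teaching and compression. Extracting progress from a disagreement between two runs is the idea behind the tournament of Bun et al.~\cite{BLM}. Ghazi et al.~\cite{GGKM} also obtain privacy by selecting from short lists. Theorems of Borsuk--Ulam type were applied to stable learning in~\cite{CCMY}, where they give lower bounds. Lemma~\ref{lem:teach} is a robust relative of the existence of small teaching sets in VC classes~\cite{CCT}, with a different proof.

\subsection{Proof idea}
This overview concerns Theorem~\ref{thm:list} and ignores small errors. Put $K=\log|\HH|$.

\subsubsection{Warmup}
Think of the list as a \emph{decoder} that receives the examples together with a short message from a \emph{guide}. The guide knows the distribution and wants the decoder to output one fixed accurate concept. Simply naming that concept costs $K$ bits.

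There is an easy way to shorten the message. Count the concepts whose error is below a threshold. As the threshold rises, the logarithm of this count rises by at most $K$. Hence it rises by only $O(K/\Lambda)$ across some window of width $1/\Lambda$. Thin the class at random until few concepts remain below the window. Then only about $e^{O(K/\Lambda)}$ remain below the top of the window, and a batch of $\poly(\Lambda)$ examples excludes all the others. We could regard each batch as one example of a new problem, in which $K$ has become $K/\Lambda$, and repeat. Unfortunately the batch sizes multiply, and the total is again polynomial in $K$.

\paragraph{Which examples can be reused?}
Suppose the guide can steer some computation to an answer that does not depend on the examples used in it. Then one pool of examples can serve all such computations. We will build each new example from many computations of this kind and only $\Lambda^{o(1)}$ fresh examples. Only the number of fresh examples is multiplied from phase to phase.

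\subsubsection{A problem of smaller dimension}
Regard a labeled example as a \emph{constraint}, that is, a binary function of the hypothesis. The reusable computations come from induction on the VC dimension of the family of constraints.

Round every hypothesis to a member of a small subclass, and group together the constraints that agree on this subclass. If a hypothesis $h$ splits many groups, then those groups form a family of smaller dimension. Indeed, any set they shatter can be extended by $h$. So each part of the data falls into one of two cases. Either its constraints can be replaced by representatives of their groups, which form a much shorter list, or its rounded constraints can be learned by induction. We call the rounded constraints \emph{shadows}. Once we find a hypothesis on which a constraint differs from its shadow, we can again move that constraint to a much shorter list. A constraint can move only $O(\log K)$ times.

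\paragraph{How do independent runs agree on the shadows?}
A few fresh examples make the shadows roughly correct, but the shadows then depend on those examples. We need independent runs to agree far more precisely. If two runs disagree, induction finds a hypothesis witnessing this, and in one run some constraints move. Comparing runs in pairs would double the cost for each move, which is again polynomial in $K$. Instead we combine $2j+1$ runs in every possible order. By the topological Radon theorem, either a constraint moves $j$ times, or two disjoint sets of runs give it nearly the same shadow. The number of runs drops to $K^{O(\log j/j)}$.

\subsubsection{Building a new example}
A new example must belong to a family of the same dimension as the old ones, so we cannot use an entire batch. We show that some accurate concept can be separated from all much larger clusters of concepts by a \emph{short} conjunction of constraints. These constraints may be rare in the data. Rare data are affordable inside the reusable computations, however, and there we find hypotheses that satisfy them. The decoder then writes down its own short conjunction that accepts these hypotheses and has few solutions. A random term of this conjunction is the new example.

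Sections~\ref{sec:guide}--\ref{sec:bound} carry out this plan.

\section{Learning with a guide}\label{sec:guide}
Let $H$ be a finite set of hypotheses. A \emph{constraint} is a function $x\colon H\to\{0,1\}$. A hypothesis $h$ satisfies it if $x(h)=1$, and its negation is $1-x$. For a distribution $\mu$ on constraints put $\err_\mu(h)=\mu(x(h)=0)$. The \emph{dimension} of a family of constraints is the largest number of hypotheses on which it realizes all patterns.

We use the following standard facts about a set system of VC dimension $V\ge1$~\cite{Assouad,HW,Ver}. It has at most $(m+1)^V$ traces on $m$ points, and its dual has VC dimension less than $2^{V+1}$. Applying a fixed Boolean function to $k$ of its sets gives a system of VC dimension $O(kV\log2k)$. With probability at least $1-\eta$, a sample of size $O(V\eta^{-1}\log(2/\eta))$ is an \emph{$\eta$-net}, meaning that it meets every set of measure greater than $\eta$. Finally, on $m$ samples the largest difference between empirical and true measures has expectation $O(\sqrt{V/m})$.

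In the subproblems of our induction, no public family of small dimension contains the data. Each record will instead carry such families with it.

\begin{definition}
An \emph{instance of size $K$} is a set $H$ and a family $X$ of constraints, closed under negation, with $|H|,|X|\le e^K$. A \emph{$(d,V)$-chart} is a list of at most $V$ families of dimension at most $d$ whose union is closed under negation. We identify a chart with its union. A \emph{record} $(x,Q_1,\ldots,Q_R)$ consists of a constraint in $X$ and $(d,V)$-charts contained in $X$. A distribution on records is \emph{$(d,V,R)$-local} if some hypothesis has error zero and there are sets $X_0\subseteq\cdots\subseteq X_R$ such that every record in the support has
\[
 x\in X_0,\qquad X_{i-1}\subseteq Q_i\subseteq X_i\quad(1\le i\le R).
\]
\end{definition}

The constraints in a $(d,V)$-chart, viewed as subsets of $H$, have VC dimension $O_d(V)$. So do the hypotheses, viewed as subsets of the chart. The same bounds hold for $X_i$ when $i<R$, since $X_i\subseteq Q_{i+1}$.

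An \emph{$n$-decoder} maps at most $n$ records and at most $n$ advice bits to a hypothesis. It \emph{finds} $h$ if, with probability at least $1/2$ over independent records, some advice makes it output $h$.

\begin{proposition}\label{prop}
For every $d\ge0$ and $0<c<1$ there are $\tau>0$ and $R$ such that the following holds for all sufficiently large $K$. Every instance of size $K$ has a $K^c$-decoder that, on every $(d,K^\tau,R)$-local distribution, finds a hypothesis of error at most $K^{-\tau}$.
\end{proposition}

For $d=0$ take $\tau=c$ and $R=1$. A family of dimension zero has at most one member. The chart of one record thus lists at most $K^c$ constraints, including the entire support. The advice marks the support, and the decoder outputs the first hypothesis satisfying it.

\paragraph{Conventions.}
From now on fix $d\ge1$ and $c$. Apply the proposition for $d-1$ with exponent $c'=c/8$, obtaining $\tau'$ and $R'$. We may assume that $\tau'\le c'$. We will choose a small $\sigma>0$ and then a much smaller $\tau$. Put $\Lambda=K^\sigma$. Each phase has a parameter $W$ with $K^\tau\le W\le\Lambda$. Exponents hidden by $\poly$ depend only on $d$. We can therefore choose $\sigma$ so that every $\poly(\Lambda)$ below is at most $K^{\tau'}$. Since $K$ is large, every constant and every fixed power of $\log K$ is smaller than $W$.

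We describe the decoder as a procedure run with a guide. The guide knows the distribution, sees the samples, and has private coins. Its messages form the advice, and they also tell the decoder which step to perform next. All ties are broken by fixed rules. A map is \emph{available} if the decoder can evaluate it at a given constraint using $\poly(\Lambda)$ advice bits.

To condition a random object on an event of probability at least $q$, the decoder makes $\lceil q^{-1}\log^2K\rceil$ independent copies and the guide points to the first success. The event may involve the guide's coins, so this also samples any distribution of relative density at most $1/q$. The step fails with probability $K^{-\omega(1)}$. We describe procedures as if such failures never occur and account for them in Section~\ref{sec:bound}.

\paragraph{Calls.}
Let $\mu$ be the current distribution on constraints. Suppose the decoder knows an instance of size $K^2$. Suppose also that it can generate a record of some $(d-1,\poly(\Lambda),R')$-local distribution on this instance from $\poly(\Lambda)$ samples of $\mu$ and advice bits. A \emph{call} returns the first hypothesis of error at most $K^{-2\tau'}$ that the inductive decoder finds on this distribution. This error is below any $1/\poly(\Lambda)$ that we need.

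To perform a call, generate $\lceil\log^2K\rceil$ independent inputs for the inductive decoder. The guide selects one that can produce the required hypothesis and supplies the advice for it. This uses at most $K^{2c'}\poly(\Lambda)$ samples and bits, and fails with probability $K^{-\omega(1)}$. \emph{The answer depends on the instance and the distribution, but not on the samples used in the call.} Samples of $\mu$ and original records used outside calls are called \emph{fresh}.

The next three sections prove the following lemma. The sets $X_i$ and charts $Q_i$ belong to the original $(d,K^\tau,R)$-local distribution.

\begin{lemma}[One phase]\label{lem:phase}
Let $\mu$ be supported on $X_{i-1}$, where $i<R$, and let $H_0\subseteq H$ be known to the decoder. Suppose some $h^*\in H_0$ has $\err_\mu(h^*)=0$ and
\[
 G=\{h\in H_0:\err_\mu(h)\le1/W\}
\]
has at most $e^E$ members, where $E\ge1$. Then there are $H_1\subseteq H_0$, specified by $O(\log K)$ advice bits, and a distribution $\mu'$ on $X_{i+1}$ with the following properties for a fixed power $W'$ of $W$.
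\begin{enumerate}
\item Some member of $H_1$ has error zero under $\mu'$.
\item The set $\{h\in H_1:\err_{\mu'}(h)\le1/W'\}$ lies in $G$ and has at most $e^{E/\Lambda+W'}$ members.
\item A sample of $\mu'$ can be generated from $\poly(W)$ fresh samples, $\poly(\Lambda)$ calls, and $\poly(\Lambda)$ further advice bits.
\end{enumerate}
\end{lemma}

\section{Lowering the dimension}\label{sec:lower}
The dimension drops for the same reason as in the usual inductive proof of Sauer's lemma.

\begin{lemma}\label{lem:cross}
Let $P$ have dimension at most $d$, and let $H'\subseteq H$. For each $y\in P$ let $\bar y\in P$ agree with $y$ on $H'$, and put $C_h=\{y\in P:y(h)\ne\bar y(h)\}$. If every $2^d$ members of $Y\subseteq P$ lie in a common $C_h$, then the restriction of $Y$ to $H'$ has dimension at most $d-1$.
\end{lemma}
\begin{proof}
Suppose $2^d$ members of $Y$ shatter $d$ hypotheses in $H'$, and take a set $C_h$ containing them. Each of these members $y$ agrees with $\bar y$ on the $d$ hypotheses and differs from it at $h$. Hence $P$ shatters $d+1$ hypotheses.
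\end{proof}

Say that a set of constraints \emph{has small charts} if it is contained in the first of some sets $Y_0\subseteq\cdots\subseteq Y_{R'}$, and the decoder can generate $(d-1,\poly(\Lambda))$-charts $Q'_j$ with $Y_{j-1}\subseteq Q'_j\subseteq Y_j$ from $\poly(\Lambda)$ samples of $\mu$ and advice bits. This property is preserved by adding negations, by restricting the hypotheses, and by unions of $\poly(\Lambda)$ sets. It supplies the charts needed in a call.

\begin{lemma}\label{lem:settle}
Put $a=2^{-d-4}/d$. Let $\eta=1/\poly(\Lambda)$ be at most $1/\Lambda$, and let $B=\poly(1/\eta)$ be sufficiently large. Suppose the decoder knows a list $P\subseteq X$ of dimension at most $d$ and a bound $N\ge|P|$. Let $x\mapsto y_x$ be an available map from a set $A\subseteq X$ to $P$. Using $\poly(\Lambda)$ calls and no fresh samples, the decoder obtains a map $r\colon H\to H$ and a list $P'\subseteq P$, and $A$ is divided into \emph{moving} and \emph{stuck} constraints, with the following properties.
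\begin{enumerate}
\item[(a)] We have $|P'|\le N^{1-a}$. There is an available map $x\mapsto y'_x$ from the moving constraints to $P'$ such that $\mu(x\text{ moves and }y'_x(h)\ne y_x(h))\le\eta$ for every $h$.
\item[(b)] For every $h$, at most $N^{1-a}$ members $y\in P$ have $y(h)\ne y(r(h))$.
\item[(c)] The \emph{shadows} $s_x=y_x\circ r$ of the stuck constraints have small charts.
\item[(d)] There are functions $\tilde s_x$ in the convex hull of $P$ such that, for every $h$,
\[
 \sum_{x\text{ stuck}}\mu(x)\,|\tilde s_x(h)-s_x(h)|\le3\eta.
\]
\end{enumerate}
If $N\le B$, then nothing moves and $r$ is the identity.
\end{lemma}
\begin{proof}
If $N\le B$, take $P'=\varnothing$ and $\tilde s_x=s_x$. Every chart lists the members of $P$ and their negations as singletons. Assume now that $N>B$.

Choose $m=\poly(1/\eta)$ so that $m\ge2$ samples form an $\eta$-net with probability at least $1-\eta$ in every system of VC dimension $d$. Put $\eta'=\eta/(m+1)^d$. A \emph{cell} is a set
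\[
 \{y\in P:y(h_1)=b_1,\ldots,y(h_m)=b_m\}.
\]
Cells have VC dimension $O_d(m\log m)$. Since $N>B$, there is a net $P_0\subseteq P$ of size at most $N^{2a}$ such that every cell missing $P_0$ has at most $\eta'N^{1-a}/4$ members. Let $r(h)$ be the first hypothesis agreeing with $h$ on $P_0$. The set in (b) is a union of two cells missing $P_0$, which proves (b).

Put $H'=r(H)$, and let $\bar y$ be the first member of $P$ agreeing with $y$ on $H'$. We have $|H'|\le(|P_0|+1)^{2^{d+1}}$, so there are at most $(|H'|+1)^d\le\sqrt N$ representatives $\bar y$. Define $C_h$ as in Lemma~\ref{lem:cross}.

\emph{Reserving parts of smaller dimension.} Put $\theta=1/(2^{d+2}R')$. Suppose that for some $h_0$ the set $A_1$ of unreserved $x\in A$ with $y_x\in C_{h_0}$ has mass at least $\eta$. Draw a constant number of samples $x$ from $\mu$ conditioned on $A_1$, and take the first $h$ for which $C_h$ contains all their $y_x$. Let $\pi$ be the law of this $h$, and put $q(y)=\Pr_{h\sim\pi}[y\notin C_h]$. By the net theorem, we can choose the constant so that $q(y_x)$ has mean at most $\theta/2$ on $A_1$. Reserve the part $\{x\in A_1:q(y_x)\le\theta\}$. Its mass is at least $\eta/2$.

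To generate charts for this part, draw a constant number of hypotheses from $\pi$. Condition on their empirical estimate $\hat q$ being within $\theta$ of $q$ throughout $P$. Then for $1\le j\le R'$,
\[
 \{y:q(y)\le(2j-1)\theta\}\ \subseteq\ \{y:\hat q(y)\le2j\theta\}\ \subseteq\ \{y:q(y)\le(2j+1)\theta\}.
\]
The decoder knows the middle set. Since $2^d\cdot2j\theta<1$, any $2^d$ of its members lie in $C_h$ for one of the sampled hypotheses. By Lemma~\ref{lem:cross}, composing its members with $r$ gives a family of dimension at most $d-1$. Thus the functions $y_x\circ r$ from the reserved part have small charts.

Repeat until no such $h_0$ exists. There are at most $2/\eta$ reserved parts, so together they have small charts. Every unreserved $x$ moves, with $y'_x=\overline{y_x}$. By the stopping rule, this changes the value at any given $h$ on mass at most $\eta$.

\emph{Removing sparse cells.} Suppose a cell defined by hypotheses in $H'$ misses $P_0$ and contains $y_x$ for a set $A_2$ of reserved constraints of mass at least $\eta'$. Make a call whose hypotheses are all tuples $(h_1,b_1,\ldots,h_m,b_m)$ with $h_j\in H'$ whose cell misses $P_0$. Its constraint is ``$y_x(h_j)=b_j$'', where $j$ is uniform and $x$ is drawn from $\mu$ conditioned on $A_2$. Each family constructed above gives one family of dimension at most $d-1$ for each $j$, so this is a valid call. Its error is at most $1/(2m)$. The returned cell therefore contains $y_x$ for at least half the mass of $A_2$. These constraints cease to be reserved and move, with $y'_x=y_x$.

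Repeat until no such cell exists, which takes at most $2/\eta'$ calls. Let $P'$ consist of the returned cells and the representatives. Then $|P'|\le N^{1-a}/2+\sqrt N\le N^{1-a}$. Evaluating $y'_x$ takes one more advice bit than evaluating $y_x$. This proves (a). The constraints that remain reserved are stuck, so (c) holds.

\emph{Approximating the shadows.} Fix a distribution $\pi$ on $H$ and draw $h_1,\ldots,h_m$ from it. The shadows realize at most $(m+1)^d$ patterns on these hypotheses. A pattern that no member of $P_0$ realizes gives a cell on $r(h_1),\ldots,r(h_m)$ that misses $P_0$. Hence the stuck constraints with such patterns have total mass at most $\eta$. For each fixed $x$, with probability at least $1-\eta$ every $y\in P_0$ agreeing with $s_x$ on the sample has $\pi(y\ne s_x)\le\eta$. It follows that
\[
 \sum_{x\text{ stuck}}\mu(x)\min_{y\in P_0}\pi(y\ne s_x)\le3\eta.
\]
This holds for every $\pi$. The minimax theorem gives a random choice of a member of $P_0$ for each $x$ that achieves the bound at every single $h$. Let $\tilde s_x$ be its mean. Since $s_x$ is Boolean, this proves (d).
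\end{proof}

\section{Making independent views agree}\label{sec:views}
This section uses two tolerances, $\gamma=1/\poly(W)$ and $\xi=1/\poly(\Lambda)$, with $\xi\le\min\{\gamma,1/\Lambda\}$. Their values are fixed in Section~\ref{sec:phase}. Put $J=W^6/\xi$ and $\eta=\xi/(8J)$. We apply Lemma~\ref{lem:settle} at most $J$ times, with $B$ large enough that $B^{a/2}\ge J+1$. A list at \emph{level} $\ell$ has size bound
\[
 N_\ell=\exp\bigl(K(1-a/2)^\ell\bigr).
\]
Let $D$ be the first level with $N_D\le B$. Then $D=O_d(\log K)$, so $D+1\le W$.

A \emph{view} assigns each $x$ in the support of $\mu$ to an application of Lemma~\ref{lem:settle} in which it was stuck. This gives $x$ a level, a proxy $y_x$, a shadow $s_x$, and a function $\tilde s_x$. The decoder knows the lists $P$ and the maps $r$, while the guide supplies the assignment when needed. By (c), we can make calls on the shadows of given views and their negations. The constraint family of such a call consists of the functions $y\circ r$, $y\in P$, from these views, and their negations.

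\paragraph{Creating and updating a view.}
To create a view, draw a fresh record and take its chart $Q_i$. Assign each $x$ to the first family of the chart that contains it, with $y_x=x$, and let this family wait as a list at level zero. Every later list will lie inside one of the families drawn in this way, which we call its \emph{home}. To \emph{settle} the waiting lists, process each home in increasing order of level. Merge its waiting lists at level $\ell$ and apply Lemma~\ref{lem:settle} with $N=N_\ell$. The moving constraints then wait at level $\ell+1$ with the list $P'$ and the proxies $y'_x$.

To \emph{update} a view by $h$, take all $x$ with $y_x(h)\ne s_x(h)$. Each waits at its next level, with the list given by (b). Then settle. The other constraints keep their levels and shadows. Each merge at level $\ell+1$ combines at most $J+1$ lists of size at most $N_\ell^{1-a}$. Since $N_\ell>B$, the result has size at most $N_{\ell+1}$. No constraint leaves level $D$.

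Summing (a) and (d) over all applications of the lemma shows that every view and every $h$ satisfy
\begin{equation}\label{eq:proxy}
 \mu\bigl(y_x(h)\ne x(h)\bigr)\le\xi/8,\qquad
 \Ex_{x\sim\mu}|\tilde s_x(h)-s_x(h)|\le\xi.
\end{equation}
All homes lie in $X_i$, so each $\tilde s_x$ is in the convex hull of $X_i$.

\paragraph{Two corrections.}
First suppose a view has $\mu(s_x(h_0)\ne x(h_0))>\gamma$ for some $h_0$. Let $\nu$ be $\mu$ conditioned on this event. Draw $O_d(W)$ fresh samples of $\nu$, conditioned on being a $1/4$-net for the sets $\{x:x(h)\ne x(h_0)\}$. The guide supplies their values at $h_0$. Make a call on the hypotheses that have these values, with the constraint ``$s_x(h)=s_x(h_0)$'' for $x\sim\nu$. The answer $h$ satisfies each of $x(h)=x(h_0)$ and $s_x(h)=s_x(h_0)$ with $\nu$-probability at least $3/4$. Hence $\mu(s_x(h)\ne x(h))\ge\gamma/2$. By~\eqref{eq:proxy}, updating by $h$ raises the level on mass at least $\gamma/4$.

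Next suppose two views have $\mu(s_x(h_0)\ne s'_x(h_0))>\xi$ for some $h_0$. Draw $x$ from $\mu$ conditioned on this event, and choose one of ``$s_x(h)=s_x(h_0)$'' and ``$s'_x(h)=s'_x(h_0)$'' by a fair coin. A call on this constraint returns $h$ with $\mu(s_x(h)\ne s'_x(h))\ge\xi/2$. Outside mass $\xi/4$, the two proxies agree at $h$. Thus updating one of the two views by $h$ raises its level on mass at least $\xi/8$. This second correction uses no fresh samples.

\paragraph{A tree of views.}
Let $j$ be a large constant and put $g=2j+1$. Take a complete $g$-ary tree of depth $\lfloor D/j\rfloor+1$. Each leaf outputs a newly created view. An internal node processes the nonempty sets $S\subseteq[g]$ in increasing order of size. It makes one view for each ordering $(i_1,\ldots,i_s)$ of $S$. This view starts as a copy of the finished view for $(i_1,\ldots,i_{s-1})$, or of the output of child $i_1$ if $s=1$. Apply both corrections to the views of $S$ until neither is possible. We call the results \emph{corrected views}. Finally, the node outputs the view in which each $x$ takes its assignment from a view of $[g]$ where its level is highest.

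The number $M$ of corrected views is at most $3g!\,g^{D/j+1}$, and it is at least the number of leaves. Choose $j$ so that $M\le K^\tau\le W$. The mean level of a view lies in $[0,D]$. Hence each view receives at most $8D/\xi$ corrections, of which at most $4D/\gamma$ are of the first kind. There are at most $W^2$ homes, so each creation or update applies Lemma~\ref{lem:settle} at most $W^3$ times. These estimates are valid until the $J$th application, and they allow only $9W^5/\xi<J$ applications. Thus the count never reaches $J$. The whole tree uses $\poly(W)$ fresh samples and $\poly(\Lambda)$ calls.

At a given node, views of disjoint sets $S$ use disjoint fresh samples and coins. Since the answers to calls do not depend on the samples used in them, \emph{these views are independent}.

\begin{lemma}\label{lem:radon}
Label the nonempty subsets of $[2j+1]$ so that every chain has at most $j$ distinct labels. Then two disjoint subsets have the same label.
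\end{lemma}
\begin{proof}
Represent the labels by points in general position in $\mathbb R^{2j-1}$. In the simplex with $2j+1$ vertices, map the barycenter of each face to its label, and extend linearly over the barycentric subdivision. The topological Radon theorem~\cite{BB} states that any continuous map from this simplex to $\mathbb R^{2j-1}$ sends some points of two disjoint faces to the same point. This point lies in the convex hull of at most $j$ labels of subsets of the first face, and likewise for the second. Any $2j$ of our points are affinely independent, so the two collections share a label.
\end{proof}

Let $\Delta$ be the random view obtained by building the tree and choosing one of its $M$ corrected views uniformly. Write $s^\Delta_x$ for its shadows. Every outcome satisfies
\begin{equation}\label{eq:rough}
 \mu\bigl(s^\Delta_x(h)\ne x(h)\bigr)\le\gamma\qquad(h\in H).
\end{equation}
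The next lemma says that, with noticeable probability, the shadow is far closer than this to a constraint that does not depend on $\Delta$.

\begin{lemma}\label{lem:agree}
Put $\rho=W^{-4}$ and $\zeta=W^3\sqrt\xi$. There is a finite probability space $(\Omega,p)$ with the following data for each $u\in\Omega$: a constraint $x_u$, a constraint $z_u\in X_i$, and an event $\EE_u$ about $\Delta$ of probability at least $\rho$. For $u\sim p$ the law of $x_u$ is $\mu$, and for every $h$,
\begin{equation}\label{eq:agree}
 \Ex_{u\sim p}\Pr_\Delta\bigl[s^\Delta_{x_u}(h)\ne z_u(h)\mid\EE_u\bigr]\le\zeta.
\end{equation}
\end{lemma}
\begin{proof}
Fix a distribution $\pi$ on $H$, measure distances in $L_1(\pi)$, and put $\theta=\sqrt\xi$. Call $x$ \emph{regular} in an outcome of the tree if two conditions hold. Its shadows in any two corrected views of the same set at the same node are within $\theta$. Also, $\tilde s_x$ is within $\theta$ of $s_x$ in every corrected view. By the second correction, \eqref{eq:proxy}, and Markov's inequality, the irregular constraints have mass at most $M^2\theta$ in every outcome. Hence, outside an exceptional set of mass $2M^2\theta$, each $x$ is regular with probability at least $1/2$.

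Suppose $x$ is regular, and consider a node. Let $s(S)$ be its shadow in the first view of $S$. Join two sets when these shadows are within $2\theta$, and label each set by its connected component. Follow the views of the successive prefixes of one ordering of $[g]$. If the level of $x$ does not rise at a step, its shadow is unchanged, and so is the label. If some ordering has $j$ rises, the output level of $x$ exceeds its output level at some child by at least $j$. This cannot happen at every node, since the level at the root would exceed $D$. At some node, therefore, Lemma~\ref{lem:radon} gives disjoint sets whose shadows are within $2^{g+1}\theta$.

Now fix a nonexceptional $x$. For some fixed pair of independent views, with probability at least $1/(2M^2)$ it is regular and its two shadows are within $2^{g+1}\theta$. Fix a value $s'$ of the second shadow for which the conditional probability is at least as large. By regularity, $s'$ is within $\theta$ of the convex hull of $X_i$. Since $s'$ is Boolean, it is within $\theta$ of some $z\in X_i$. By independence, the event that $s^\Delta_x$ is within $(2^{g+1}+1)\theta$ of $z$ has probability at least $1/(2M^3)\ge\rho$. Assign this $z$ and this event to $x$. To an exceptional $x$ assign $z=x$ and the sure event.

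For this assignment, the average of the left side of~\eqref{eq:agree} over $h\sim\pi$ is at most $(2^{g+1}+1+2M^2)\theta\le\zeta$. There are finitely many assignments, since each event specifies a set of values of $s^\Delta_x$. The minimax theorem gives a random assignment that works for every $h$. Let $u$ consist of this assignment and an independent $x\sim\mu$.
\end{proof}

\section{Replacing the distribution}\label{sec:phase}
In this section we prove Lemma~\ref{lem:phase}. We need the following teaching lemma, whose proof appears in Appendix~\ref{app:teach}. Its point is that $\kappa$ depends only logarithmically on $\lambda$.

\begin{lemma}\label{lem:teach}
Let $\FF$ be a family of at most $e^L$ Boolean functions on a finite probability space $(\Omega,p)$, where $L\ge1$. Let $f_0\in\FF$, $\phi\colon\FF\to[0,1]$, and $0<b,\lambda\le1/2$. Put
\[
 U=\frac{100}{b\lambda^2},\qquad
 \kappa=\frac{b^2}{3000\,L\,\lceil20L\rceil^2\,\lceil\log_2U\rceil}.
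\]
There are $f\in\FF$ with $p(f\ne f_0)\le b$ and a probability measure $\omega_0\le Up$ such that $\omega_0(f'\ne f)\ge\kappa$ for every $f'\in\FF$ with $\phi(f')>\phi(f)+\lambda$.
\end{lemma}

\paragraph{The parameters.}
Take $L=W^2$, $b=1/(8W)$ and $\lambda=1/\Lambda$. Then $U=\poly(\Lambda)$ and $1/\kappa\le\poly(W)$. Choose $k=\poly(W)$, with $k\ge4/\kappa$, so that $k$ samples form a $\kappa/4$-net with probability at least $2/3$ in the systems of VC dimension $O_d(W)$ below. Choose $k'=\poly(W)$ so that $k'$ random hypotheses form a $1/4$-net with probability at least $3/4$ for the complements of $k$-term conjunctions from any $(d,W)$-chart. Put $\chi=1/(15kk')$. Apply Section~\ref{sec:views} with $\gamma=\rho/(16W)$ and with $\xi$ chosen so that $\zeta=\chi\rho/(10U)$.

\paragraph{Choosing a target.}
Put $f_h(u)=z_u(h)$. By~\eqref{eq:rough} and~\eqref{eq:agree}, every $h$ has $p(z_u(h)\ne x_u(h))\le\zeta+\gamma/\rho\le1/(8W)$. Applying this to both $h$ and $h^*$ gives
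\begin{equation}\label{eq:valid}
 p(f_h\ne f_{h^*})\le\frac1{2W}\quad\Longrightarrow\quad\err_\mu(h)\le\frac3{4W}.
\end{equation}
Fix a $\zeta$-net $Z\subseteq\Omega$ of size $\poly(\Lambda)$ for the sets $\{f_h\ne f_{h'}\}$. Divide $H_0$ into \emph{blocks} according to the values of $f_h$ on $Z$. Functions from one block differ on $p$-measure at most $\zeta$. There are at most $(|Z|+1)^{O_d(W)}\le e^L$ blocks. Let $\FF$ contain one function $f_h$ from each block, including $f_0=f_{h^*}$. Give the function of a block $F'$ the value $\phi=\min\{1,\log|F'|/E\}$. Lemma~\ref{lem:teach} gives $f$ and $\omega_0$. Let $F$ be the block of $f$, and put $\omega=(\omega_0+p)/2$.

Call $h\in H_0$ \emph{close} if $\omega(f_h\ne f)\le\kappa/4$. Every $h'$ in the block of a close hypothesis has $p(f_{h'}\ne f_{h^*})\le\zeta+\kappa/2+b\le1/(2W)$. By~\eqref{eq:valid}, this block lies in $G$, so its value of $\phi$ is not truncated. The same applies to $F$. The function $f'$ of the block has $\omega_0(f'\ne f)\le\kappa/2+U\zeta<\kappa$. Hence the block has at most $e^{E/\Lambda}|F|$ members. In total there are at most $e^{L+E/\Lambda}|F|$ close hypotheses, and each has $\mu$-error at most $3/(4W)$.

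\paragraph{Thinning the hypotheses.}
At most $e^{2K^2}$ sets $I\subseteq H_0$ are cut out by a conjunction of at most $K$ constraints in $X$. By Chernoff's inequality, for each $q\in\{1,1/2,1/4,\ldots\}$ there is $H^{(q)}\subseteq H_0$ such that all these sets satisfy
\[
 q|I|/2-K^3\le|I\cap H^{(q)}|\le2q|I|+K^3.
\]
The decoder fixes such subsets, with $H^{(1)}=H_0$. The guide names the smallest $q$ with $q|F|\ge4K^3$, or $q=1$ if there is none. Put $H_1=H^{(q)}$. The block $F$ is one of the sets $I$, so there is $h_1\in F\cap H_1$. Also $q|F|\le8K^3$. Thus a $k$-term conjunction whose solutions in $H_0$ are all close has at most
\[
 N^*=e^{2W^2+E/\Lambda}
\]
solutions in $H_1$.

\paragraph{Generating a close hypothesis.}
For a view $\Delta$ put $w_u(\Delta)=\mathbf1\{\Delta\in\EE_u\}/\Pr[\EE_u]\le1/\rho$ and
\[
 \ell_\Delta(h)=\sum_u\omega(u)\,w_u(\Delta)\,\bigl|s^\Delta_{x_u}(h)-f(u)\bigr|.
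\]
By~\eqref{eq:agree}, its expectation is within $U\zeta\le\chi/10$ of $\omega(f_h\ne f)$. Define $\tilde\ell_\Delta$ in the same way using $\tilde s$. By~\eqref{eq:proxy}, it is uniformly within $U\xi/\rho\le\chi/10$ of $\ell_\Delta$. The function $\rho\tilde\ell_\Delta$ is a convex combination of zero, members of $X_i$, and their negations. By uniform convergence and Jensen's inequality, the average of $k''$ independent copies of $\tilde\ell_\Delta$ has expected uniform deviation $O_d(\rho^{-1}\sqrt{W/k''})$ from its mean.

Generate $k''=\poly(W)$ independent views $\Delta_1,\ldots,\Delta_{k''}$, and let $\bar\ell$ be the average of their functions $\ell$. Give the pair $(u,t)$ the weight $\omega(u)w_u(\Delta_t)/k''$. The total weight has mean one and variance at most $1/(\rho k'')$. With probability at least $1/2$, it lies in $[1/2,2]$ and
\begin{equation}\label{eq:uniform}
 |\bar\ell(h)-\omega(f_h\ne f)|\le\chi\qquad(h\in H).
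\end{equation}
Condition on this event.

To the pair $(u,t)$ attach the constraint ``$s^{\Delta_t}_{x_u}(h)=f(u)$''. Then $\bar\ell(h)$ is the weight of the constraints that $h$ violates. Since $h_1\in F$, we have $\bar\ell(h_1)\le U\zeta+\chi\le2\chi$. Discard the pairs violated by $h_1$ and normalize the remaining weights. The resulting law of $x_u$ has density at most $4U/\rho$ with respect to $\mu$. Given $x_u$, the guide samples the pair and sends $t$ and $f(u)$. We can therefore make a call on these constraints, with hypothesis set $H_1$ and error at most $\chi/2$. Its answer $h$ has $\bar\ell(h)\le3\chi$, so by~\eqref{eq:uniform},
\begin{equation}\label{eq:teacher}
 \omega(f_h\ne f)\le4\chi.
\end{equation}
In particular, $h$ is close. Let $\psi$ be the law of this answer over the choice of the views.

\paragraph{Generating a new constraint.}
Generate $k'$ independent hypotheses from $\psi$, and take the chart $Q_{i+1}$ of a fresh record. The decoder chooses the first conjunction of $k$ constraints from this chart that accepts all $k'$ hypotheses and has at most $N^*$ solutions in $H_1$.

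To see that one exists, draw $k$ points $u$ from $\omega$ and take the constraints ``$z_u(h)=f(u)$''. They lie in the chart, which contains $X_i$ and is closed under negation. With probability at least $2/3$, all their common solutions in $H_0$ are close. By~\eqref{eq:teacher}, they accept the $k'$ hypotheses with probability at least $1-4\chi kk'>2/3$.

By the choice of $k'$, the decoder's conjunction accepts an independent hypothesis from $\psi$ with probability at least $9/16$. Hence some fixed $h^{**}$ in the support of $\psi$ satisfies it with probability at least $1/2$. Condition the conjunction on this event. Define $\mu'$ as follows. With probability $1/2$ output a uniformly random term of the conjunction. Otherwise output a sample of $\mu$ conditioned on being satisfied by $h^{**}$.

The distribution $\mu'$ is supported on $X_{i+1}$, and $h^{**}\in H_1$ has error zero. Suppose $h\in H_1$ has $\err_{\mu'}(h)\le1/(4k)$. Then $h$ satisfies the conjunction with probability at least $1/2$. Every conjunction has at most $N^*$ solutions, so there are at most $2N^*$ such hypotheses. Each also has
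\[
 \err_\mu(h)\le\err_\mu(h^{**})+\frac1{2k}\le\frac3{4W}+\frac1{2k}\le\frac1W,
\]
so it lies in $G$. Take $W'$ to be a fixed power of $W$ exceeding $4k$ and $3W^2$. Including the repetitions for conditioning, one sample of $\mu'$ needs $\poly(W)$ trees and $\poly(W)$ further fresh samples. This completes the proof of Lemma~\ref{lem:phase}.

\section{The sample bound}\label{sec:bound}
\begin{proof}[Proof of Proposition~\ref{prop}]
Put $T=\lceil1/\sigma\rceil$ and $R=2T+1$. Start with the law $\mu_0$ of the constraint in a record, the entire set $H$, and the parameters $W_0=K^\tau$ and $E_0=K$. Apply Lemma~\ref{lem:phase} for $t=1,\ldots,T$, with $i=2t-1$. We obtain distributions $\mu_t$ and parameters
\[
 W_t=\poly(W_{t-1}),\qquad E_t=E_{t-1}/\Lambda+W_t.
\]
Since $T$ is a constant, we can choose $\tau$ so that a product of $T+1$ of the factors $\poly(W_T)$ is at most $\Lambda$. In particular, $W_t\le\Lambda$ throughout. Since $\Lambda^T\ge K$, we have $E_T\le3W_T$.

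Fix a hypothesis $h$ in the last hypothesis set with error zero under $\mu_T$. It is determined by the original distribution. The sets $G$ are nested, so $\err_{\mu_0}(h)\le K^{-\tau}$. The decoder draws $\poly(W_T)$ samples of $\mu_T$, conditioned on being a $1/W_T$-net for the error sets of the hypotheses. This is possible because $\mu_T$ is supported on $X_{R-1}$. At most $e^{E_T}$ members of the last hypothesis set satisfy the samples. The guide names $h$ among them with $O(W_T)$ bits.

It remains to count the samples. Generating $n_t$ samples of $\mu_t$ needs $\poly(W_T)n_t$ fresh samples. All calls in this phase share one separate pool of $K^{3c'}$ samples of $\mu_{t-1}$. To justify the sharing, first define the execution using the prescribed answer to every call. Its $n_t$ outputs are independent with law $\mu_t$, and the instances and distributions of its calls are independent of the pool. Each call therefore fails on the pool with probability $K^{-\omega(1)}$. If no step fails, the actual execution agrees with this one. Hence
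\[
 n_{t-1}\le\poly(W_T)\,n_t+K^{3c'}.
\]
By the choice of $\tau$, every $n_t$ is at most $(T+1)\Lambda K^{3c'}\le K^{4c'}$. The same bound holds for the number of records drawn for charts in each phase. Each generated sample takes at most $K^{3c'}$ advice bits. The decoder thus uses at most $K^{8c'}=K^c$ records and bits. A union bound over all steps shows that it outputs $h$ with probability $1-o(1)$ over the records and the guide's coins. So it finds $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
We may assume that $c<1$. Take $H=\HH$, and let each labeled example give the constraint that it is classified correctly. The positive examples form a family of dimension at most $d=2^{v+1}$, and so do the negative examples. Their union $X$ is a public $(d,2)$-chart with at most $2(|\HH|+1)^d$ members. Attach this chart $R$ times to every example. Every realizable distribution is then local. Apply Proposition~\ref{prop} with $K=O_{v,c}(\log|\HH|+\alpha^{-1/\tau})$, and list the outputs of the decoder over all advice strings.
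\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We use private sparse selection~\cite{GKM20,GGKM}. Its input is $m$ lists of size at most $\ell$, and it is $(\varepsilon,\delta)$-DP under replacement of a list. With probability at least $1-\beta/2$, it returns an element whose number of occurrences is within $O(\varepsilon^{-1}\log(2m\ell/(\beta\varepsilon\delta)))$ of the maximum.

Apply Theorem~\ref{thm:list} with exponent $c/4$ and error $\alpha/8$. Divide the examples into $m$ batches. In each batch use $n$ examples to form a list, and $O(n/\alpha)$ further examples to remove its concepts of empirical error greater than $\alpha/2$. With probability at least $0.99$, this removes every concept of error greater than $\alpha$ and none of error at most $\alpha/8$. Take
\[
 m=O\Bigl(\frac1\varepsilon\Bigl(n+\log\frac2{\beta\varepsilon\delta}\Bigr)\Bigr)
\]
with a sufficiently large constant. With probability at least $1-\beta/2$, the fixed concept occurs on at least $0.4m$ lists, and at most $0.1m$ lists contain a concept of error greater than $\alpha$. Sparse selection loses at most $0.2m$ occurrences, so it returns an accurate concept. If it returns nothing, output a fixed member of $\HH$. On every input, replacing one example changes at most one list, so the learner is private. It uses $O(mn/\alpha)$ examples, and $n^2/\alpha\le n^4+\alpha^{-2}$ gives the stated bound.
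\end{proof}

\section*{AI disclosure}
This paper, including its proofs, was produced by an AI system (Claude). It has not been refereed or formally verified.

\appendix
\section{The teaching lemma}\label{app:teach}
We prove Lemma~\ref{lem:teach} by maximizing a randomly perturbed objective. Put $k=\lceil20L\rceil$ and $t=\lceil\log_2U\rceil$; these symbols are local to the appendix. Call $f\in\FF$ \emph{teachable} if a measure $\omega_0$ as in the lemma exists for it. Call $f'$ a \emph{rival} of $f$ if $\phi(f')>\phi(f)+\lambda$.

\paragraph{The rivals of a function that is not teachable.}
For such an $f$, the minimax theorem gives a random rival $f'$ for which $q(u)=\Pr[f'(u)\ne f(u)]$ has mean less than $\kappa$ under every probability measure $\omega_0\le Up$. The set $Z=\{u:q(u)\ge\kappa\}$ therefore has $p(Z)<1/U$. Put $A(f')=\{f'\ne f\}\setminus Z$. There are two cases.

In the first case, some rival has $p(A(f'))\le1/U$. Fix this rival. It has $p(f'\ne f)\le2/U$.

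Otherwise, for some $a>0$ the event $a<p(A(f'))\le2a$ has probability at least $1/t$. Conditioned on it, each point lies in $A(f')$ with probability at most $t\kappa$. In particular,
\begin{equation}\label{eq:small}
 a\le t\kappa\le\frac{b^2}{3000L}.
\end{equation}
Draw $k$ rivals independently from this conditional law. The expected total measure of the pairwise intersections of their sets $A$ is at most $k^2at\kappa\le a/(256L)$. Fix rivals $f_1,\ldots,f_k$ that achieve this bound. Let $B_j$ consist of the points of $A(f_j)$ that lie in none of the other sets. The sets $B_j$ are disjoint, and
\[
 p(B_j)\ge a/2,\qquad p\bigl(\{f_j\ne f\}\setminus B_j\bigr)\le\frac a{256L}+\frac1U.
\]

\paragraph{A random objective.}
After making these choices for every $f$ that is not teachable, draw independent centered Gaussians $g_u$ of variance $p(u)/(16L)$. Put
\[
 \Psi(f)=\phi(f)-\frac3b\,p(f\ne f_0)+\sum_ug_uf(u).
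\]
Flipping a fixed function on a fixed set of measure $s$ changes the last sum by a centered Gaussian of variance $s/(16L)$. Its absolute value exceeds $\sqrt s$ with probability at most $2e^{-8L}$. Apply this bound to each sum $\sum_ug_uf(u)$, to the set $\{f'\ne f\}$ in the first case, and to the $k$ sets $\{f_j\ne f\}\setminus B_j$ in the second.

In the second case, the changes on $B_1,\ldots,B_k$ are independent. Each is at least $\sqrt{a/(32L)}$ with probability at least $0.15$. Since
\[
 e^L\bigl(2(k+1)e^{-8L}+0.85^k\bigr)<1,
\]
there is an outcome in which all the stated bounds hold and every $f$ in the second case has such a set $B_j$. Fix this outcome, and let $f$ maximize $\Psi$.

Comparing $f$ with $f_0$ gives $(3/b)\,p(f\ne f_0)\le3$, as required. Suppose $f$ is not teachable. In the first case,
\[
 \Psi(f')-\Psi(f)\ge\lambda-\frac6{bU}-\sqrt{2/U}>0.
\]
In the second case,
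\[
 \Psi(f_j)-\Psi(f)\ge\Bigl(\lambda-\frac3{bU}-\sqrt{1/U}\Bigr)+\Bigl(\sqrt{\frac a{32L}}-\sqrt{\frac a{256L}}-\frac{6a}b\Bigr).
\]
The first bracket is positive by the choice of $U$. The second is nonnegative by~\eqref{eq:small}, since $1/\sqrt{32}-1/16>6/\sqrt{3000}$. Both cases contradict maximality, so $f$ is teachable. \qed

\end{document}
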